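# The Worst-Case Convergence Rate of Gibbs Sampling in Bayesian Belief Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Dagum and Chavez bound the convergence time of Gibbs sampling in a belief network by a power of its dependence value $\mathcal D=\prod_i\lambda_i$. We ask how slow the sampler can actually be when the ratios $\lambda_i$ are given. The answer is governed by the smaller product $\mathcal H=\prod_i(1+\lambda_i)/(2\sqrt{\lambda_i})$. With bounded ratios and a bounded number of parents per node, the worst relaxation time on $n$ nodes is $n\mathcal H^{1+o(1)}$. With unrestricted parents, the exponent of $\mathcal H$ has a phase transition: it equals 2 up to $\mathcal H=\sqrt n$ and then falls toward 1 along a curve that we determine exactly. In particular, if all conditional probabilities lie between $(1\pm\epsilon)/2$ with $\epsilon=c\sqrt{(\log n)/n}$, the worst relaxation time is $n^{1+c^2+o(1)}$ for $c\le1$ and $n^{(1+c)^2/2+o(1)}$ for $c\ge1$. Bounds by powers of $\mathcal D$ are superpolynomial throughout this range.**

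## I. Introduction

Inference in belief networks is NP-hard, whether the answer is exact [6] or approximate [8]. A guarantee for a simulation algorithm must therefore depend on some feature of the network, preferably one that can be read from its tables. For the Gibbs sampler [18], Dagum and Chavez [7] propose such a feature. They attach to each node a ratio $\lambda_i\ge1$ that records how far its parents can move its conditional probabilities, and they prove rapid convergence when $\mathcal D=\prod_i\lambda_i$ is polynomial and no transition probability is too small.

Their bounds leave a gap. When all conditional probabilities lie between $(1\pm\epsilon)/2$, their upper bound on the convergence time grows as $e^{\Theta(\epsilon n)}$, whereas their example of slow convergence gives only $e^{\Theta(\epsilon^2n)}$. Later general methods do not close this gap. The comparison argument of Holley and Stroock [12] lowers the power of $\mathcal D$ from four to one, and we know of no better bound in terms of the $\lambda_i$ alone. Criteria based on spectral independence or on the norm of an interaction matrix [1], [2], [11] control all conditional distributions of the network at once. We show that no bound of that kind can improve on the order $\mathcal D$.

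We ask for the worst convergence rate compatible with given ratios. We define the *Hellinger value* $\mathcal H$, to which a weak dependency contributes only at second order. In the absence of evidence, we prove that the worst relaxation time lies between constant multiples of $n\mathcal H$ and $n\mathcal H^2$. The range of guaranteed polynomial convergence thus grows from $\lambda_i=1+O((\log n)/n)$ to $\lambda_i=1+O(\sqrt{(\log n)/n})$, and it can grow no further.

Our main results identify the exponent of $\mathcal H$. It is 1 for networks with few parents per node (Corollary 9). For unrestricted networks with a common bound on the ratios and $\mathcal H=n^a$, it is 2 when $a\le\frac12$ and $2-(1-1/\sqrt{2a})^2$ when $a\ge\frac12$ (Theorem 10). The transition has a geometric cause. A network slows the sampler by making a separating layer of the hypercube improbable, and a thin layer is easier to avoid than a thick one. However, a layer that separates two large sets occupies at least a fraction of order $n^{-1/2}$ of the cube. The slowest networks reach this limit at $\mathcal H=\sqrt n$.

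## II. Background

Throughout, $B$ is a belief network with binary nodes and positive table entries, and $\xi$ is the evidence. The unobserved nodes $X_1,\dots,X_n$ are listed in topological order, and each has at most $d$ unobserved parents. Logarithms are natural.

### A. Dependence Value and Hellinger Value

Fix the observed nodes at their values. Let $p_i=p_i(x_1,\dots,x_{i-1})$ be the table entry for $X_i=1$, and let $l_i$ and $u_i$ be its least and greatest values. Following [7], put

$$\lambda_i=\max\left(\frac{u_i}{l_i},\frac{1-l_i}{1-u_i}\right),\qquad \mathcal D=\prod_{i=1}^n\lambda_i .$$

We write $b_i=\frac12\log\lambda_i$, $V=\sum_i b_i^2$, and $\lambda_*=\max_i\lambda_i$.

*Definition:* The *Hellinger value* of $(B,\xi)$ is

$$\mathcal H=\prod_{i=1}^n\frac{1+\lambda_i}{2\sqrt{\lambda_i}}=\prod_{i=1}^n\cosh b_i .$$

The $i$th factor is the reciprocal of the Hellinger affinity of two coins with odds $\lambda_i$ and $1/\lambda_i$. Products of such affinities appear in Kakutani's theorem on product measures [16]. We often use

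$$\tfrac13\min(b,b^2)\le\log\cosh b\le\min(b,\tfrac12b^2),\qquad b\ge0. \tag{1}$$

Let $\mu$ be the distribution on $\{0,1\}^n$ whose successive conditional probabilities are the $p_i$. The posterior $\tilde\mu=\Pr[\,\cdot\mid\xi]$ is proportional to $\mu$ times the table entries of the observed nodes. For each observed node, take the ratio of the greatest to the least probability of its observed value as its unobserved parents vary. Let $\mathcal L$ be the product of these ratios. The factorization in [7] contains no such entries and corresponds to $\mathcal L=1$.

### B. Relaxation Time

The trial generator of [7] is the lazy Gibbs sampler $\mathcal{MC}$. It moves from $x$ to each hypercube neighbor $y$ with probability $\frac1{2n}\tilde\mu(y)/(\tilde\mu(x)+\tilde\mu(y))$. For a positive distribution $q$ on a cube, define

$$c_q(x,y)=\left(\frac1{q(x)}+\frac1{q(y)}\right)^{-1},\qquad \mathcal E_q(f)=\sum_{\text{edges }\{x,y\}}c_q(x,y)\,(f(x)-f(y))^2 .$$

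*Definition:* The *slowdown* $\rho(q)$ is the maximum of $\operatorname{Var}_q(f)/\mathcal E_q(f)$ over nonconstant $f$. We write $\rho=\rho(\tilde\mu)$.

A product distribution has slowdown 1. The relaxation time of $\mathcal{MC}$, the reciprocal of its spectral gap, is $\tau=2n\rho$. The conductance $\Phi$ and the relative pointwise distance $\Delta(t)$ after $t$ transitions satisfy the standard inequalities (see [21])

$$\tfrac12\Phi^2\le 1/\tau\le2\Phi,\qquad \Delta(t)\le e^{-t/\tau}/\Pi, \tag{2}$$

where $\Pi=\min_x\tilde\mu(x)$.

### C. Earlier Convergence Bounds

Dagum and Chavez prove $\Phi\ge p_0/(2\mathcal D^2)$, where $p_0$ is the least transition probability between neighbors. By (2), this gives $\tau\le8\mathcal D^4/p_0^2$. The next lemma is the comparison argument of [12].

**Lemma 1:** If the greatest value of $q'/q$ is at most $R$ times its least value, then $\rho(q')\le R\,\rho(q)$.

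*Proof:* Suppose $aq\le q'\le aRq$. Then $c_{q'}\ge a\,c_q$, and $\operatorname{Var}_{q'}(f)\le \mathbb E_{q'}(f-\mathbb E_qf)^2\le aR\operatorname{Var}_q(f)$. □

In particular, $\rho\le\mathcal L\,\rho(\mu)$, so our upper bounds need only be proved for $\mu$. Comparing $\mu$ with the product distribution defined next gives $\rho\le\mathcal{LD}$.

## III. Convergence Bounds for $\mathcal{MC}$

In this section, $c=c_\mu$ and $\mathcal E=\mathcal E_\mu$. A *prefix* $v$ of length $|v|=t$ is an instantiation of $X_1,\dots,X_t$, and $vz$ is its completion by a suffix $z$. We write $\mu(v)$ for its probability, $\mu_v$ for the conditional distribution of $z$, and $\mathcal E_v(f)$ for the energy of $z\mapsto f(vz)$ under $\mu_v$. Distinct prefixes of one length involve disjoint sets of edges, so

$$\sum_{|v|=t}\mu(v)\,\mathcal E_v(f)\le\mathcal E(f). \tag{3}$$

### A. A Reference Distribution

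Let $\nu=\prod_i\nu_i$ be the product distribution with means $r_i=(l_i+u_i)/2$. We use the same letter for its marginals. Define $Z_i$ by

$$1+Z_i(x)=\mu(x_i\mid x_1,\dots,x_{i-1})/\nu_i(x_i).$$

**Lemma 2:** The values of $\log(1+Z_i)$ lie in an interval of length $2b_i$. Under $\nu$, conditioned on any $x_1,\dots,x_{i-1}$, and for $0<\theta\le1$,

$$-\tfrac12b_i^2\le \mathbb E\log(1+Z_i)\le0,\qquad \mathbb E(1+Z_i)^{-\theta}\le(\cosh b_i)^\theta\cosh(\theta b_i).$$

*Proof:* Put $\epsilon_i=\tanh b_i=(\lambda_i-1)/(\lambda_i+1)$. Both $(u_i-l_i)/(u_i+l_i)$ and $(u_i-l_i)/(2-u_i-l_i)$ are at most $\epsilon_i$, so $|Z_i|\le\epsilon_i$. The conditional mean of $Z_i$ is zero. The mean of a convex function of $Z_i$ therefore lies between its value at 0 and the average of its values at $\pm\epsilon_i$. Now use $1\pm\epsilon_i=e^{\pm b_i}/\cosh b_i$ and (1). □

### B. A Bound Independent of the Number of Nodes

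The first bound combines two known ideas: deriving a variance inequality from a martingale representation [5], [19], and changing the measure in martingale estimates by a Muckenhoupt $A_2$ weight [3], [15]. We need it as a tool for the sharper bound that follows.

**Theorem 3:** For every network and every evidence set,

$$\rho\le\mathcal L\left(\mathcal H+\sqrt{\mathcal H^2-1}\right)^2\le\mathcal L\min(4\mathcal H^2,\mathcal D).$$

*Proof:* Revealing the coordinates in order under $\nu$ gives

$$f-\mathbb E_\nu f=\sum_i(x_i-r_i)\,G_i(x_1,\dots,x_{i-1}),\qquad G_i(v)=\sum_z\nu(z)\,(f(v1z)-f(v0z)).$$

Let $A_i=\prod_{j>i}\cosh^2b_j$. Lemma 2 with $\theta=1$ gives $\sum_z\nu(z)^2/\mu_y(z)\le A_i$ whenever $|y|=i$. By the Cauchy–Schwarz inequality,

$$G_i(v)^2\le A_i\left(\frac1{\mu(v0)}+\frac1{\mu(v1)}\right)\sum_zc(v0z,v1z)\,(f(v1z)-f(v0z))^2 .$$

The expression in large parentheses equals $1/(\mu(v)p_i(1-p_i))$. Hence

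$$\mathbb E_\mu\left[p_i(1-p_i)G_i^2\right]\le A_i\,\mathcal E^{[i]}, \tag{4}$$

where $\mathcal E^{[i]}$ is the contribution to $\mathcal E(f)$ of the edges in direction $i$.

Split $x_i-r_i$ into $x_i-p_i$ and $p_i-r_i$, and take norms in $L^2(\mu)$. The terms $(x_i-p_i)G_i$ are orthogonal, so by (4) their sum has norm at most $\mathcal H\sqrt{\mathcal E(f)}$. For the other terms, Lemma 2 gives

$$\frac{(p_i-r_i)^2}{p_i(1-p_i)}=\frac{r_i^2}{p_i}+\frac{(1-r_i)^2}{1-p_i}-1\le\sinh^2b_i .$$

Since $A_i\sinh^2b_i=A_{i-1}-A_i$, we obtain

$$\Big\|\sum_i(p_i-r_i)G_i\Big\|\le\sum_i\sqrt{(A_{i-1}-A_i)\,\mathcal E^{[i]}}\le\sqrt{(\mathcal H^2-1)\,\mathcal E(f)} .$$

The first inequality of the theorem follows from $\operatorname{Var}_\mu(f)\le\|f-\mathbb E_\nu f\|^2$ and Lemma 1. The comparison with $\mathcal D$ holds because $\mathcal H\le\cosh\sum_ib_i$. □

### C. A Refined Bound

Theorem 3 pays for all instantiations at which $\mu/\nu$ is small, including very rare ones. We now discount the rare ones. For this purpose we replace conditional means by trimmed means, which are insensitive to small sets. Working with quantiles on nested cubes is an idea from Lerner's local oscillation method [17].

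**Theorem 4:** There is an absolute constant $C$ such that, with $m=\min\{\sqrt n,\,(d+1)(1+V)^2\}$ and any $0<\theta\le1$,

$$\rho\le C\lambda_*^2(1+\log\mathcal H)^2\;\mathcal L\,\mathcal H\,e^{\theta V/2}\,(Cm)^{(1-\theta)/\theta}.$$

*Proof:* Set

$$\alpha=2^{-14},\quad\delta=\frac{\alpha^2}{17m},\quad M=\mathcal He^{\theta V/2},\quad w_*=\frac{\delta^{1/\theta}}M,\quad K=M\delta^{-(1-\theta)/\theta}.$$

For $0\le t\le n$, define two functions on the cube:

$$w_t=\prod_{j>t}(1+Z_j),\qquad\chi_t=\min(1,w_t/w_*).$$

Thus $w_t(vz)=\mu_v(z)/\nu(z)$ when $|v|=t$. Let $N_v=\mathbb E_\nu[\chi_t\mid v]$, and let $\nu_v(z)=\nu(z)\chi_t(vz)/N_v$. Lemma 5 shows that $N_v\ge1-\alpha$.

Fix $f$. Let $Q_v$ be the quantile function of $f(vz)$ when $z$ has distribution $\nu_v$. Define

$$I_v=\left[Q_v(\tfrac1{32}),\,Q_v(\tfrac{31}{32})\right],\qquad g_t(v)=2\int_{1/4}^{3/4}Q_v(s)\,ds,$$

and let $\omega_v$ be the length of $I_v$. Then $g_t(v)\in I_v$, the function $g_0$ is constant, and $g_n=f$. Let $\mathcal E^{(t)}$ be the energy for the marginal of $\mu$ on the first $t$ nodes. Lemmas 6 and 7 show that

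$$\omega_v^2\le4\alpha^{-2}K\,\mathcal E_v(f),\qquad\mathcal E^{(t)}(g_t)\le160K\,\mathcal E(f). \tag{5}$$

Divide the nodes into consecutive blocks, closing a block as soon as the product of $\cosh^2b_j$ over it reaches $e$. There are at most $1+2\log\mathcal H$ blocks, and each has product at most $e\lambda_*$. Consider a block $s+1,\dots,t$. Conditioned on a prefix $v$ of length $s$, its nodes form a network whose ratios are at most the original ones. Apply Theorem 3 to that network, average over $v$, and use (5). This gives

$$\sum_{|v|=s}\mu(v)\operatorname{Var}_\mu(g_t\mid v)\le4e\lambda_*\cdot160K\,\mathcal E(f). \tag{6}$$

We next compare $g_t$ with $g_s(v)$. Let $S$ be the set of extensions $y$ of $v$ of length $t$ for which $\nu_y(f\notin I_v)<\frac14$. Every $y\in S$ has $g_t(y)\in I_v$. Moreover,

$$\mathbb E_\nu\big[\nu_y(f\notin I_v)\mid v\big]\le\frac{\nu(f\notin I_v\mid v)}{1-\alpha}\le\frac{1/16+\alpha}{1-\alpha}<\frac18,$$

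so $\nu(S\mid v)\ge\frac12$. By the Cauchy–Schwarz inequality and Lemma 2, $\nu(S\mid v)^2\le e\lambda_*\,\mu(S\mid v)$. Hence some $y\in S$ satisfies

$$\big(g_t(y)-\mathbb E_\mu[g_t\mid v]\big)^2\le4e\lambda_*\operatorname{Var}_\mu(g_t\mid v).$$

This $y$ also has $|g_t(y)-g_s(v)|\le\omega_v$. Therefore

$$\mathbb E_\mu\big[(g_t-g_s)^2\mid v\big]\le2\omega_v^2+(1+8e\lambda_*)\operatorname{Var}_\mu(g_t\mid v).$$

By (3), (5), and (6), $\mathbb E_\mu(g_t-g_s)^2=O(\lambda_*^2K\mathcal E(f))$. The triangle inequality over the blocks gives

$$\operatorname{Var}_\mu(f)\le \mathbb E_\mu(g_n-g_0)^2=O\big(\lambda_*^2(1+\log\mathcal H)^2K\,\mathcal E(f)\big).$$

Lemma 1 supplies the factor $\mathcal L$. □

Three lemmas remain. Let $x^i$ denote $x$ with coordinate $i$ flipped, and put

$$D_t(x)=\Big(\sum_{i=1}^n\big(\chi_t(x^i)-\chi_t(x)\big)_+^2\Big)^{1/2}.$$

**Lemma 5:** For every prefix $v$ of length $t$,

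$$\mathbb E_\nu[1-\chi_t\mid v]\le\alpha,\qquad \mathbb E_\nu[\chi_t/w_t\mid v]\le K,\qquad \mathbb E_\nu[D_t\mid v]\le\alpha .$$

*Proof:* All expectations are under $\nu(\cdot\mid v)$. Lemma 2 and (1) give $\mathbb E\,w_t^{-\theta}\le M^\theta$. By Markov's inequality, the event $\chi_t<1$ has probability at most $(w_*M)^\theta=\delta$. This proves the first claim. The second follows from

$$\chi_t/w_t=\min(1/w_t,1/w_*)\le w_t^{-\theta}w_*^{\theta-1}.$$

The function $D_t$ vanishes where $\chi_t=1$ and never exceeds $\sqrt n$. Thus

$$\mathbb E D_t\le\min\Big(\delta\sqrt n,\ \sqrt{\delta\,\mathbb E D_t^2}\Big),$$

and it suffices to show $\mathbb E D_t^2\le17(d+1)(1+V)^2$.

Fix $i$, and let $V_i$ be the sum of $b_j^2$ over $j=i$ and the unobserved children $j$ of $i$. Consider the change in $\log w_t$ when $x_i$ is set to 1 rather than 0. The factor $j=i$, if present, contributes at most $2b_i$ in absolute value. Each child $j>t$ contributes a function of $x_1,\dots,x_j$. By Lemma 2, this function has absolute value at most $2b_j$, and its conditional mean given $x_1,\dots,x_{j-1}$ has absolute value at most $b_j^2/2$. After subtraction of these means, the children's contributions are orthogonal. The change therefore has $L^2$ norm at most

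$$4\sqrt{V_i}+V_i/2\le\sqrt{17V_i(1+V)}.$$

Finally, $\chi_t$ is a 1-Lipschitz function of $\log w_t$, and $\sum_iV_i\le(d+1)V$. □

The flow in the next proof comes from the semigroup method for Pisier-type inequalities; see [14].

**Lemma 6:** For every prefix $v$, $\omega_v^2\le4\alpha^{-2}K\,\mathcal E_v(f)$.

*Proof:* Assume $\omega_v>0$. We work on the cube of suffixes and write $\chi(z)=\chi_{|v|}(vz)$. Clip $f(vz)$ to $I_v$ and rescale it to a function $u$ with values in $[0,1]$. Then $\mathcal E_{\mu_v}(u)\le\mathcal E_v(f)/\omega_v^2$. The events $u=0$ and $u=1$ each have $\nu$-probability at least $N_v/32\ge1/64$. So $\operatorname{Var}_\nu(u)\ge2^{-12}=4\alpha$, and Lemma 5 gives

$$\operatorname{Cov}_\nu(u\chi,u)\ge3\alpha . \tag{7}$$

Let $U$ be the multilinear extension of $u$. For an edge $e=\{z,z^i\}$, define

$$J(e)=\nu(z)\,\nu_i(1-z_i)\int_0^1(\partial_iU)\big(sz+(1-s)r\big)\,ds .$$

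This value is the same from either endpoint. For every function $F$,

$$\operatorname{Cov}_\nu(F,u)=\sum_eJ(e)\,\partial_eF, \tag{8}$$

where $\partial_eF$ is the value at the upper endpoint minus the value at the lower one. By linearity, it suffices to check (8) for $u=\prod_{i\in S}(z_i-r_i)$. Both sides vanish if $S$ is empty. Otherwise each direction $i\in S$ contributes $\mathbb E_\nu[Fu]/|S|$ to the right side, and the other directions contribute nothing.

Put $q=sz+(1-s)r$. Bessel's inequality for the product distribution with means $q$ gives $\sum_iq_i(1-q_i)(\partial_iU(q))^2\le\frac14$. Also, $q_i(1-q_i)\ge s(1-s)\nu_i(1-z_i)$. By Minkowski's inequality,

$$\Big(\sum_{e\ni z}J(e)^2\Big)^{1/2}\le\nu(z)\int_0^1\frac{ds}{2\sqrt{s(1-s)}}\le2\nu(z). \tag{9}$$

Let $\chi_e$ be the smaller value of $\chi$ on $e$. Then $|\partial_e(u\chi)|\le\chi_e|\partial_eu|+|\partial_e\chi|$. Charge each edge to an endpoint where $\chi=\chi_e$. By (9) and Lemma 5,

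$$\sum_e|J(e)|\,|\partial_e\chi|\le2\alpha.$$

By the Cauchy–Schwarz inequality, (9), and Lemma 5 again,

$$\Big(\sum_e|J(e)|\,\chi_e\,|\partial_eu|\Big)^2\le\mathcal E_{\mu_v}(u)\sum_z\frac{\chi(z)^2}{\mu_v(z)}\sum_{e\ni z}J(e)^2\le\frac{4K\mathcal E_v(f)}{\omega_v^2}.$$

Together with (7) and (8), these bounds give $\alpha\le2\sqrt{K\mathcal E_v(f)}/\omega_v$. □

**Lemma 7:** For every $t$, $\mathcal E^{(t)}(g_t)\le160K\,\mathcal E(f)$.

*Proof:* For neighboring prefixes $y,y'$ of length $t$, put

$$\gamma(y,y')=\sum_z\nu(z)\big(\chi_t(y'z)-\chi_t(yz)\big)_+ .$$

By Minkowski's inequality and Lemma 5, every $y$ satisfies

$$\sum_{y'}\gamma(y,y')^2\le\alpha^2 . \tag{10}$$

Name the endpoints of each edge so that $N_y\le N_{y'}$, and let $\chi(z)=\min(\chi_t(yz),\chi_t(y'z))$. The measure $\nu\chi/N_{y'}$ lies below both $\nu_y$ and $\nu_{y'}$. We can therefore couple $z\sim\nu_y$ with $z'\sim\nu_{y'}$ so that $z=z'$ on an event $\Omega$ on which $z$ has this measure as its law. The complement of $\Omega$ has probability

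$$s=\gamma(y,y')/N_{y'}\le2\gamma(y,y')\le2\alpha.$$

Let $F$ equal $f(yz)$ on $\Omega$ and $f(y'z')$ elsewhere. Let $Q$ be its quantile function, and let $g=2\int_{1/4}^{3/4}Q$. Since $F$ differs from $f(yz)$ with probability at most $s$, we have $Q_y(\cdot-s)\le Q\le Q_y(\cdot+s)$ on $[\frac14,\frac34]$. Integration gives

$$|g-g_t(y)|\le2s\,\omega_y\le4\gamma(y,y')\,\omega_y .$$

The $L^1$ distance between two quantile functions is at most the mean distance under any coupling. Hence

$$|g-g_t(y')|\le4\sum_z\nu(z)\chi(z)\,|f(yz)-f(y'z)|\le4\sqrt{K\Big(\frac1{\mu(y)}+\frac1{\mu(y')}\Big)\mathcal E_{yy'}},$$

where $\mathcal E_{yy'}$ is the contribution of the edges $\{yz,y'z\}$ to $\mathcal E(f)$. The last step uses the Cauchy–Schwarz inequality and Lemma 5.

The edge $\{y,y'\}$ thus contributes at most $32K\mathcal E_{yy'}+32\mu(y)\gamma(y,y')^2\omega_y^2$ to $\mathcal E^{(t)}(g_t)$. The first terms sum to at most $32K\mathcal E(f)$. By (10), Lemma 6, and (3), the second terms sum to at most $128K\mathcal E(f)$. □

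### D. Analysis of the Run Time

By (2) and Theorem 3, the generator produces a trial with relative pointwise error at most $\zeta$ after

$$\left\lceil 8n\,\mathcal L\,\mathcal H^2\log\frac1{\zeta\Pi}\right\rceil$$

transitions. For $\mathcal L=1$, this replaces the factor $16\mathcal D^4/p_0^2$ of [7] by $8n\mathcal H^2$. Theorem 4 may be substituted whenever it is smaller.

The algorithm $\mathcal D$-BNRAS of [7] instantiates nodes as it proceeds, and the bound covers these stages as well. No instantiation increases $\mathcal H$. Instantiating a query node $X_i$ multiplies $\mathcal L$ by at most $\lambda_i$, and instantiating the remaining nodes in topological order does not increase $\mathcal L$.

## IV. Complexity Results

We now construct networks on which the sampler is as slow as the preceding bounds allow. The first construction uses at most three parents per node. The second uses unrestricted parents and produces the phase transition.

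### A. Networks with Few Parents

Star-shaped models are a familiar cause of slow Gibbs sampling; see, for example, [10]. The following variant captures the effects of dependence and evidence together.

**Theorem 8:** For any $\lambda_4,\dots,\lambda_n\ge1$ and $\mathcal L\ge1$, there is a network with these parameters, three root nodes, and at most three parents per node, for which

$$\rho\ge\frac{\mathcal{LH}}6,\qquad\Phi\le\frac3{2n\mathcal{LH}} .$$

*Proof:* Let $X_1,X_2,X_3$ be fair coins, and let $f\in\{0,1\}$ be their majority. For $i\ge4$, let $X_i$ equal $f$ with probability $\lambda_i/(1+\lambda_i)$. If $\mathcal L>1$, add one observed node. Its observed value has probability $\mathcal L/(1+\mathcal L)$ when the roots agree and $1/(1+\mathcal L)$ otherwise.

By symmetry, $f$ has posterior mean $\frac12$ and variance $\frac14$. It changes along six edges of the cube of roots, and each endpoint of these edges has posterior probability $1/(2\mathcal L+6)$. Let $q_0$ and $q_1$ be the distributions of $X_4,\dots,X_n$ given $f=0$ and $f=1$. Then $\sum_z\sqrt{q_0(z)q_1(z)}=1/\mathcal H$, so

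$$\mathcal E_{\tilde\mu}(f)=\frac6{2\mathcal L+6}\sum_z\frac{q_0(z)q_1(z)}{q_0(z)+q_1(z)}\le\frac3{2\mathcal{LH}} .$$

This bounds $\rho$. The set $\{f=1\}$ has conductance $\mathcal E_{\tilde\mu}(f)/n$, which bounds $\Phi$. □

Theorems 3 and 8 show that such parameters guarantee a polynomial relaxation time if and only if $\mathcal{LH}$ is polynomial. Theorem 4 gives the exponent.

**Corollary 9:** Consider parameters with $\lambda_1=\lambda_2=\lambda_3=1$, $d\ge3$, $\lambda_*$ bounded, and $\log\mathcal H/\log d\to\infty$. Among networks with these parameters, the greatest relaxation time and the reciprocal of the least conductance are both $n\mathcal L\mathcal H^{1+o(1)}$.

*Proof:* By (1), $V=O(\log\mathcal H)$, and therefore $\log m=o(\log\mathcal H)$. For each fixed $\theta$, Theorem 4 gives $\rho\le\mathcal L\mathcal H^{1+O(\theta)+o(1)}$. Let $\theta$ tend to 0, and use (2) and Theorem 8. □

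Explicit tables of polynomial size have $d=O(\log n)$. For such networks, the condition on $d$ holds as soon as $\mathcal H$ outgrows every power of $\log n$.

The same construction shows the limit of criteria that control all conditional distributions. Give three fair roots $n-3$ children, and let $\lambda=1+n^{-1/2}$. Each child equals 1 with probability $\lambda/(1+\lambda)$ when the roots agree and $1/(1+\lambda)$ otherwise. Theorem 3 gives $\rho<6$. If all children are instantiated to 1, however, the computation above gives slowdown at least $\lambda^{n-3}/6=\mathcal D/6=e^{\Omega(\sqrt n)}$.

### B. The Exponent for Unrestricted Networks

Let $\rho^*(n,\lambda)$ be the supremum of $\rho$ over $n$-node networks without evidence in which every $\lambda_i\le\lambda$. Put $b=\frac12\log\lambda$ and $\epsilon=\tanh b$. The greatest Hellinger value in this class is $H=(\cosh b)^n=(1-\epsilon^2)^{-n/2}$.

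**Theorem 10:** Let $n\to\infty$, and let $\lambda$ depend on $n$ so that $H\to\infty$ and $\log H/\log n\to a\in[0,\infty]$. Then

$$\frac{\log\rho^*(n,\lambda)}{\log H}\longrightarrow\begin{cases}2,&0\le a\le\frac12;\\[2pt] 2-\left(1-\dfrac1{\sqrt{2a}}\right)^2,&\frac12\le a<\infty;\\[2pt] 1,&a=\infty .\end{cases}$$

The limit is unchanged if all table entries are required to lie between $(1\pm\epsilon)/2$.

The networks in the last sentence describe exactly the sources of Santha and Vazirani [20]. Taking $\epsilon=c\sqrt{(\log n)/n}$ with $c>0$ gives $a=c^2/2$, and $\tau=2n\rho$ then gives the formulas in the abstract. For fixed $\epsilon$, the worst relaxation time is $(1-\epsilon^2)^{-n/2+o(n)}$.

*Proof:* Write $\kappa=\log H$.

Suppose first that $a=\infty$. Theorem 8 gives $\rho^*\ge H^{1-3/n}/6$. Put $b'=\max(1,b)$. By (1), $V\le3\kappa b'$. Also $b'\log n=o(\kappa)$: this is the hypothesis when $b\le1$, and it follows from $\kappa\ge nb/3$ when $b>1$. For fixed $0<\theta_0\le1$, Theorem 4 with $\theta=\theta_0/b'$ and $m\le\sqrt n$ gives $\log\rho^*\le(1+\frac32\theta_0+o(1))\kappa$. Since $\theta_0$ is arbitrary, the limit is 1.

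Now suppose that $a<\infty$. Then $b\to0$, and both $nb^2$ and $n\epsilon^2$ equal $(2+o(1))\kappa$. Put $\theta=1$ if $a\le\frac12$ and $\theta=1/\sqrt{2a}$ otherwise. The claimed limit is $1+2\theta-\theta^2$.

For $a\le\frac12$, the upper bound is Theorem 3. For $a>\frac12$, we have $\log\sqrt n=(\theta^2+o(1))\kappa$, and Theorem 4 gives

$$\frac{\log\rho^*}\kappa\le1+\theta+\frac{1-\theta}\theta\,\theta^2+o(1)=1+2\theta-\theta^2+o(1).$$

For the lower bound, let the nodes take the values $\pm1$. Fix a large constant $\beta$, and set

$$T=(1-4/\beta)\min(2\kappa,\log n),\qquad h=\sqrt{T/n},\qquad\sigma=\epsilon/h .$$

Then

$$T/\kappa\to2\theta^2(1-4/\beta),\qquad\sigma\to\theta^{-1}(1-4/\beta)^{-1/2}. \tag{11}$$

We take $\beta$ large enough that eventually $\sigma\le\beta/2-1$. Lemma 11 provides functions $Y$ and $\phi_t$. Define the network by

$$\mu(x_t\mid x_1,\dots,x_{t-1})=\tfrac12\big(1+\epsilon\,\phi_t\,x_t\big).$$

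Its table entries lie between $(1\pm\epsilon)/2$, and $\mu(-x)=\mu(x)$.

Under $\mu$, the terms $h\phi_t(x_t-\epsilon\phi_t)$ are martingale differences. Given the past, each lies in an interval of length at most $2h$. By the Azuma–Hoeffding inequality, their sum is at most $-s$ with probability at most $e^{-s^2/(2T)}$ for $s\ge0$. Part 2) of Lemma 11 therefore gives

$$\mu(|Y|<1)\le\exp\!\left(-\tfrac12(1-2/\beta)^2(1+\sigma)^2T+O(1)\right). \tag{12}$$

Let $f$ be $Y$ clipped to $[-1,1]$. It is odd, so it has mean zero, and by (12) its variance tends to 1. By part 1) of Lemma 11, $Y$ changes along any edge by at most

$$\Lambda=O\big(he^{(1+4/\beta)T/2}\big)=O\big(n^{-8/\beta^2}\sqrt{\log n}\big).$$

Once $\Lambda<2$, every edge along which $f$ changes has an endpoint with $|Y|<1$. Since $c_\mu(x,y)\le\min(\mu(x),\mu(y))$,

$$\mathcal E_\mu(f)\le n\Lambda^2\mu(|Y|<1)=O\big(Te^{(1+4/\beta)T}\big)\,\mu(|Y|<1).$$

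Consequently,

$$\log\rho^*\ge\tfrac12(1-2/\beta)^2(1+\sigma)^2T-(1+4/\beta)T-O(\log T).$$

Divide by $\kappa$, use (11), and then let $\beta\to\infty$. The lower limit is at least $(1+\theta)^2-2\theta^2=1+2\theta-\theta^2$. □

It remains to construct a separating layer on which the nodes are as predictable as its thickness permits. We use a walk that is driven by the node values and repelled from the origin. It can end near the origin only if the node values have consistently opposed its sign.

With repulsion of constant strength, this is a smoothed and reparameterized form of Horstein's feedback scheme [13], and of the update that Beigi, Bogdanov, Etesami, and Guo use for randomness extraction [4]. Constant strength does not give us sharp bounds on every input. We therefore let the strength adjust slowly by a logistic rule.

**Lemma 11:** Fix $\beta\ge8$. For all large $n$ and all $1\le T\le\log n$, with $h=\sqrt{T/n}$, there are odd functions $Y(x_1,\dots,x_n)$ and $\phi_t(x_1,\dots,x_{t-1})\in[-1,1]$ of variables $x_i=\pm1$ with the following properties. The implied constants depend only on $\beta$.

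1) Flipping one coordinate changes $Y$ by $O\big(he^{(1+4/\beta)T/2}\big)$.

2) If $|Y(x)|\le1$ and $0\le\sigma\le\beta/2-1$, then

$$h\sum_{t=1}^n\phi_t\,(x_t-\sigma h\phi_t)\le-(1-2/\beta)(1+\sigma)T+O(1).$$

*Proof:* Let $\phi(y)=\tanh(\beta y)$ and $\psi=\phi'/2=\frac\beta2(1-\phi^2)$. Then $0\le\psi\le\beta/2$ and $|\psi'|\le\beta^2$. Put $\eta=\beta^{-4}$. Start from $Y_0=0$ and $s_1=1$. Writing $\phi_t=\phi(Y_{t-1})$ and $\psi_t=\psi(Y_{t-1})$, define

$$Y_t=Y_{t-1}+hx_t+h^2s_t\phi_t,\qquad s_{t+1}=s_t+\eta h^2s_t(1-s_t-\psi_t), \tag{13}$$

and let $Y=Y_n$. Negating $x$ negates every $Y_t$ and preserves every $s_t$, so $Y$ and the $\phi_t$ are odd.

We first record two consequences of the second recurrence. They hold even when the $x_t$ range over $[-1,1]$. For small $h$, induction gives $0<s_t\le1$. Summing the recurrence and using $nh^2=T$, we get

$$h^2\sum_ts_t\psi_t=h^2\sum_ts_t(1-s_t)+\frac{s_1-s_{n+1}}\eta\le\frac T4+\beta^4 . \tag{14}$$

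Taking logarithms instead gives

$$0\ge\log s_{n+1}=\eta h^2\sum_t(1-s_t-\psi_t)+O(nh^4).$$

Since $nh^4\to0$,

$$h^2\sum_t(s_t+\psi_t)\ge T-o(1). \tag{15}$$

For part 1), let a dot denote the derivative with respect to $x_i\in[-1,1]$. Put $W_t=|\dot Y_t|+\beta|\dot s_{t+1}|$, so that $W_i=h$. For $t>i$ and small $h$, differentiating (13) gives

$$|\dot Y_t|\le(1+2h^2s_t\psi_t)\,|\dot Y_{t-1}|+h^2|\dot s_t|,$$

$$|\dot s_{t+1}|\le\eta\beta^2h^2\,|\dot Y_{t-1}|+(1+\eta h^2)\,|\dot s_t| .$$

Hence $W_t\le(1+2h^2s_t\psi_t+2h^2/\beta)\,W_{t-1}$. By (14),

$$|\dot Y_n|\le h\exp(T/2+2T/\beta+2\beta^4).$$

Integration over $x_i\in[-1,1]$ proves part 1).

For part 2), let $G(y)=\beta^{-1}\log\cosh(\beta y)$. Then $G'=\phi$, $G''=2\psi$, the derivative $G'''$ is bounded, and $G(y)\le|y|$. Since $x_t^2=1$, Taylor's theorem gives

$$G(Y_t)-G(Y_{t-1})=h\phi_tx_t+h^2(s_t\phi_t^2+\psi_t)+O(h^3).$$

Sum over $t$, and use $G(0)=0$, $G(Y_n)\le1$, and $nh^3\to0$. We obtain

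$$h\sum_t\phi_t(x_t-\sigma h\phi_t)\le O(1)-h^2\sum_t\big((s_t+\sigma)\phi_t^2+\psi_t\big). \tag{16}$$

Because $\phi_t^2=1-2\psi_t/\beta$ and $0<s_t\le1$,

$$(s_t+\sigma)\phi_t^2+\psi_t\ge\sigma+\Big(1-\frac{2(1+\sigma)}\beta\Big)(s_t+\psi_t).$$

The coefficient of $s_t+\psi_t$ is nonnegative. By (15), the quantity subtracted in (16) is thus at least

$$\sigma T+\Big(1-\frac{2(1+\sigma)}\beta\Big)T-o(1)=(1-2/\beta)(1+\sigma)T-o(1).$$

This proves part 2). □

## V. Conclusion

The dependence value overstates the effect of weak dependencies on the Gibbs sampler. For networks with few parents and bounded ratios, the worst relaxation time is $n\mathcal L\mathcal H^{1+o(1)}$. An observed node can cost its full ratio $\lambda$, whereas an unobserved node costs, to leading order in the exponent, only $(1+\lambda)/(2\sqrt\lambda)$. Many parents can square the total cost of the unobserved nodes while it is below $\sqrt n$. Beyond that point the exponent declines as Theorem 10 describes.

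These results concern the sampler rather than the complexity of inference. When $\mathcal L$ is small and the tables are available, methods based on likelihood weighting are efficient whatever the value of $\mathcal H$ [9]. The Gibbs sampler needs only ratios of joint probabilities, so our bounds apply to any distribution that has a suitable factorization, even if the factorization and its node order are unknown.

Two limitations remain. The networks built from Lemma 11 have up to $n-1$ parents per node, with tables specified by the recurrence (13), and we have not determined the exponent when $d$ is a smaller power of $n$ and $\mathcal H$ is polynomial. Our exact exponents also concern the relaxation time, and we do not know how much of the additional factor $\log(1/\Pi)$ is needed from a worst initial state.
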